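# Lifting Structural Tractability by Keeping the Least Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural tractability results for constraint satisfaction problems (CSPs) usually assume that constraints are given as tables. Thorstensen extended them to global constraints under two hypotheses, partial assignment checking and sparse intersections. He showed that an instance can then be reduced in polynomial time to an equisatisfiable instance with table constraints and the same hypergraph.

We give a simpler proof of this theorem under the same hypotheses. Each constraint is replaced by a subset of its own satisfying assignments, so the reduction creates no new solutions. A single exchange shows that the lexicographically least solution survives. The proof needs no enumeration theorem, no added domain value, and no translation of solutions between the two instances.

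## 1 Introduction

Constraint models are often written using global constraints, whose allowed assignments are recognized by an algorithm instead of being listed in a table. A short description may then stand for an exponentially large relation.

This matters for complexity. With table constraints, bounding the hypertree width or the fractional hypertree width of the instances gives polynomial-time algorithms [6, 8, 11], and bounding the submodular width gives fixed-parameter tractability [12]. With global constraints, even acyclic instances can be NP-hard [10]. Positive results have been obtained for particular representations [2, 7] and for particular combinations of constraints [4].

Thorstensen [15, Theorem 5] found a criterion that does not depend on the representation. Suppose we can test in polynomial time whether a partial assignment extends to a satisfying assignment of a single constraint (*partial assignment checking*). Suppose also that any set of variables which one constraint shares with the others has only polynomially many assignments passing these tests (*sparse intersections*). Then, in polynomial time, all constraints can be replaced by tables without changing the hypergraph or satisfiability.

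The proof in [15], whose construction is retained in the journal version [16], has three stages:

1. An algorithm of Grohe and Marx [8] is shown to list exactly the solutions of a projected instance.
2. These solutions are padded into tables with a new value $*$.
3. Solutions are translated in both directions, one way by inserting $*$, and the other way by choosing a witness for every constraint and gluing the witnesses together.

The closest later simplification that we know of is the elementary analysis of the enumeration algorithm, for tables, by Capelli, Irwin and Salvati [1]. It bears only on the first stage.

In this paper we build tables that are subsets of the original relations. One direction of the reduction becomes an inclusion. For the other we follow a single solution, the least one, so we never need to determine what else the tables contain.

The ingredients are known. Extending a list of assignments one variable at a time is the method of [8] used in [15], and we phrase it in terms of consistent assignments as in [1]. Finding the least satisfying assignment of a constraint greedily is standard; see, for example, [9]. Justifying a pruning rule by the survival of an extremal solution is familiar from symmetry and dominance breaking [3, 5], and from the left-set technique for sparse sets [13]. Our contribution is to use this last idea in place of the padding and translation of [15].

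The following problem will illustrate the definitions and the construction.

**Problem 1 (Group scheduling (GSP)).** The input is a set of events, a list of permitted time slots for each event, and a family of sets of events called groups. Can each event be given a permitted slot so that no two events in a group get the same slot?

The GSP is NP-complete, since taking the edges of a graph as groups expresses 3-colourability.

## 2 Global Constraints

We begin by fixing notation, which follows [15].

**Definition 1 (Assignments).** Each variable $v$ has a finite, explicitly listed domain $D(v)$. An *assignment* of a set of variables $X$ gives each $v\in X$ a value in $D(v)$. We write $\theta|_Y$ for the restriction of $\theta$ to $Y$, and $\bot$ for the assignment of the empty set. Two assignments *agree* if they are equal wherever both are defined.

**Definition 2 (Global constraint).** A *global constraint* $e[\delta]$ consists of a polynomial-time algorithm $e$ and a description $\delta$. The description names a set of variables $\mathcal V(\delta)$, the *scope*. Given $\delta$, the algorithm accepts or rejects each assignment $\mu$ of the scope. If it accepts, we say that $\mu$ *satisfies* the constraint and write $\mu\in e[\delta]$.

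A *table constraint* is described by its scope and the list of its satisfying assignments, called *rows*. A *catalogue* is a set of global constraints.

**Definition 3 (CSP instance).** An *instance* $P=\langle V,C\rangle$ consists of a finite set of variables $V$ and a finite set $C$ of global constraints with scopes contained in $V$. It is *over* a catalogue $\Gamma$ if $C\subseteq\Gamma$, and *classic* if all its constraints are table constraints. Its size is
$$|P|=|V|+\sum_{v\in V}|D(v)|+\sum_{e[\delta]\in C}|\delta|.$$
A *solution* is an assignment $\sigma$ of $V$ with $\sigma|_{\mathcal V(\delta)}\in e[\delta]$ for all $e[\delta]\in C$. The set of solutions is $\mathsf{sol}(P)$.

*Example 1 (The GSP as a CSP).* Take one variable per event, with the permitted slots as its domain. On each group place an AllDifferent constraint, which accepts the assignments with pairwise distinct values. For $n$ events with the same $n$ slots, the full table of this constraint has $n!$ rows.

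## 3 Structural Restrictions

A structural restriction limits the way in which scopes overlap.

**Definition 4 (Hypergraph and restricted class).** The hypergraph $\mathsf{hyp}(P)$ has the variables of $P$ as vertices and the scopes as hyperedges. For a class of hypergraphs $\mathcal H$ and a catalogue $\Gamma$, the class $\mathrm{CSP}(\mathcal H,\Gamma)$ consists of the instances $P$ over $\Gamma$ with $\mathsf{hyp}(P)\in\mathcal H$.

Let $\mathbf{Ext}$ be the catalogue of all table constraints. A class is *tractable* if it can be solved in polynomial time, and *in FPT* if it can be solved in time $f(|V|)\,|P|^{O(1)}$ for some function $f$. The next theorem records the results to be lifted, with the width measures as defined in [8, 12]. It plays no part in the proof of the main theorem.

**Theorem 1 ([8, 11, 12]).** *If $\mathcal H$ has bounded fractional hypertree width, then $\mathrm{CSP}(\mathcal H,\mathbf{Ext})$ is tractable. If $\mathcal H$ has bounded submodular width, then $\mathrm{CSP}(\mathcal H,\mathbf{Ext})$ is in FPT.*

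## 4 Properties of Partial Assignments

We now state the two hypotheses of [15]. The first concerns one constraint at a time.

**Definition 5 (Partial assignment checking).** A catalogue $\Gamma$ *allows partial assignment checking* if the following can be decided in polynomial time: given $e[\delta]\in\Gamma$ and an assignment $\theta$ of a subset of $\mathcal V(\delta)$, does some $\mu\in e[\delta]$ agree with $\theta$?

The second concerns the variables on which constraints meet.

**Definition 6 (Sparse intersections).** A variable of $P$ is an *intersection variable* if it occurs in at least two constraints. We write $\mathsf{iv}(\delta)$ for the set of intersection variables in $\mathcal V(\delta)$.

For $X\subseteq V$, let $S_P(X)$ be the set of assignments $\theta$ of $X$ such that every constraint whose scope meets $X$ has a satisfying assignment agreeing with $\theta$. A class of instances $\mathcal P$ *has sparse intersections* if there is a constant $c$ such that
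$$|S_P(X)|\le |P|^c$$
for all $P\in\mathcal P$, all constraints $e[\delta]$ of $P$, and all $X\subseteq\mathsf{iv}(\delta)$.

The set $S_P(X)$ is the one written $\mathsf{sol}(\mathsf{pj}_X(P))$ in [15]. We have unfolded that notation because projected instances will not be needed.

## 5 Tables That Keep the Least Solution

The reduction uses a single test.

**Definition 7 (Consistent assignment).** An assignment $\theta$ of some of the variables of $P$ is *consistent* if every constraint of $P$ has a satisfying assignment agreeing with $\theta$.

Order the variables of $P$ so that the intersection variables come first, and order each domain arbitrarily. Algorithm 1 builds a table column by column. It branches at intersection variables and is greedy at the others.

**Algorithm 1.** The table for a constraint $e[\delta]$ of $P$.

```
T ← {⊥} if ⊥ is consistent, and ∅ otherwise
for each v in the scope of e[δ], in increasing order
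    if v is an intersection variable
        replace each row of T by all its consistent extensions to v
    else
        replace each row of T by its consistent extension to v
        with the least value of v (if any)
return T
```

**Theorem 2 ([15, Theorem 5]).** *Let $\mathcal P$ be a class of CSP instances that has sparse intersections and is over a catalogue allowing partial assignment checking. From any $P\in\mathcal P$ we can compute in polynomial time a classic instance $P_{CL}$ such that $\mathsf{hyp}(P_{CL})=\mathsf{hyp}(P)$, and $P_{CL}$ has a solution exactly when $P$ has one.*

*Proof.* Keep the variables, domains and scopes of $P=\langle V,C\rangle$, and replace each constraint by its table from Algorithm 1. This gives $P_{CL}$, with the same hypergraph.

*The construction takes polynomial time.* Rows are always consistent. While the set $X$ of variables processed lies within $\mathsf{iv}(\delta)$, we therefore have $|T|\le|S_P(X)|\le|P|^c$. The remaining rounds are greedy and do not increase $|T|$. So each of the at most $|C||V|$ rounds tests at most $|P|^c|D(v)|$ assignments for consistency, and each test takes $|C|$ partial assignment checks.

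*No solution is gained.* A final row is a consistent assignment of the whole scope of $e[\delta]$, so it satisfies $e[\delta]$. Hence $\mathsf{sol}(P_{CL})\subseteq\mathsf{sol}(P)$.

*The least solution is kept.* Suppose $P$ has a solution, and let $\sigma$ be the lexicographically least one. All restrictions of $\sigma$, including $\bot$, are consistent. If $\sigma|_{\mathcal V(\delta)}$ is missing from the table for some $e[\delta]$, a restriction of $\sigma$ must therefore have been passed over in a greedy round, say at $v$. The row preferred to it is consistent, and so extends to some $\mu\in e[\delta]$. This $\mu$ equals $\sigma$ on the variables of the scope before $v$, and $\mu(v)<\sigma(v)$.

Overwrite $\sigma$ with $\mu$ on $\mathcal V(\delta)$. The result satisfies $e[\delta]$. All intersection variables precede $v$ and are thus unchanged, so it satisfies the other constraints too. It is a solution smaller than $\sigma$, a contradiction. Hence $\sigma\in\mathsf{sol}(P_{CL})$. ∎

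The proof also shows that a solution of $P_{CL}$ solves $P$ as it stands. Moreover, the exchange never alters an intersection variable, so it applies equally to the least solution with prescribed values on those variables. The solutions of $P$ and of $P_{CL}$ therefore have the same restrictions to the intersection variables.

No separate case is needed when $\mathsf{iv}(\delta)=\emptyset$. The construction in [15] needs a small repair there: it gives such a constraint the row $(*,\dots,*)$ even if the constraint is unsatisfiable, so satisfiability has to be tested beforehand.

The lifting result follows as in [15].

**Corollary 1 ([15, Corollary 1]).** *Suppose that $\Gamma$ allows partial assignment checking and that $\mathrm{CSP}(\mathcal H,\Gamma)$ has sparse intersections. If $\mathrm{CSP}(\mathcal H,\mathbf{Ext})$ is tractable, or in FPT, then the same holds for $\mathrm{CSP}(\mathcal H,\Gamma)$.*

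*Proof.* Compute $P_{CL}$ and solve it. It belongs to $\mathrm{CSP}(\mathcal H,\mathbf{Ext})$, has size polynomial in $|P|$, and has the same variables as $P$. ∎

### 5.1 Applying Theorem 2 to the GSP

AllDifferent constraints allow partial assignment checking by bipartite matching [14]. Fix $b$, and suppose each group has at most $b$ events that also belong to other groups. Then $|S_P(X)|\le|P|^b$ for every $X\subseteq\mathsf{iv}(\delta)$, so Theorem 2 applies. By Theorem 1, any class of such instances with bounded fractional hypertree width is tractable.

To see the algorithm at work, take the groups $\{x,y,p\}$ and $\{x,y,q\}$, with
$$D(x)=D(y)=\{1,2,3\},\qquad D(p)=\{1,2,3,4\},\qquad D(q)=\{3\}.$$
Use the order $x,y,p,q$. The second group excludes the value $3$ for $x$ and $y$, so the table for the first group develops as follows.

| Variable | Round | Rows afterwards |
|---|---|---|
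| $x$ | branching | $(1),\ (2)$ |
| $y$ | branching | $(1,2),\ (2,1)$ |
| $p$ | greedy | $(1,2,3),\ (2,1,3)$ |

Two of the twelve satisfying assignments of this constraint remain. The solutions with $p=4$ are lost, and the least solution $(1,2,3,3)$ is kept. The order matters: had $p$ come first, the greedy choice $p=1$ would have led to an empty table.

## 6 Summary and Future Work

We have reproved Thorstensen's reduction from global constraints to table constraints under its original hypotheses, partial assignment checking and sparse intersections. Because the tables are subsets of the original relations, correctness comes down to one inclusion and one exchange on the least solution.

Algorithm 1 is greedy only at variables that occur in a single constraint, where the exchange is always safe. For particular catalogues, an exchange may also be safe at some intersection variables. It would be interesting to learn whether this yields tractable classes beyond those in [4, 15, 16].
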